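# Tight Communication Bounds for Distributed Graph Sparsification under Duplication Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral sparsification of an $n$-vertex graph whose edges are stored at $s$ sites, with arbitrary overlap between the sites. Zhu (CIAC 2023) obtained communication costs $\tilde O(ns)$ in the message passing model and $\tilde O(n+s)$ in the blackboard model, assuming that the probability with which each edge appears at a site is known. We make no such assumption and determine the message passing complexity up to a constant factor. Computing a $(1+\epsilon)$-spectral sparsifier takes $\Theta(\epsilon^{-2}sn\log n)$ bits, for all $s\ge2$ and all $\epsilon$ between $\sqrt{\log n/n}$ and a small constant. In the blackboard model, for the same range of $\epsilon$, we prove the lower bound $\Omega(\epsilon^{-2}n\log n\log s+s)$ and the upper bound $O(\epsilon^{-2}n\log^2n+s\log n)$. These match when $n^{\Omega(1)}\le s\le\epsilon^{-2}n\log n$. The lower bounds allow any number of rounds and hold already for estimating all vertex degrees. They imply that duplication can make sparsification polynomially more expensive in the message passing model.

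## 1 Introduction

A spectral sparsifier is a sparse reweighted subgraph that approximately preserves the Laplacian quadratic form. It is the standard summary for clustering a graph whose edges are stored at several sites [CSWZ16]. If the sites hold disjoint edge sets, their local sparsifiers can simply be added. If the sets overlap, the sum counts an edge once for every site that holds it. The local sparsifiers do not contain enough information to correct this.

Zhu [Zhu23] studied the problem in these *duplication models*. The main theorem there constructs a sparsifier with $\tilde O(n)$ edges, using $\tilde O(ns)$ bits of message passing or $\tilde O(n+s)$ bits on a blackboard. It requires a known probability for each edge to be present at a site, and Zhu conjectured that this requirement is unnecessary. The notation $\tilde O$ hides the dependence on $\epsilon$ and several logarithmic factors. If such factors are ignored, the requirement can be removed by sampling with a shared hash function, as in [EKM+24]. We ask for the actual number of bits.

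**Our Contributions.** Table 1 lists our bounds. Both algorithms allow arbitrary duplication and output $O(n/\epsilon^2)$ edges.

| Model | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Message passing | $\tilde O(ns)$ | $O(\epsilon^{-2}sn\log n)$, Theorem 1 | $\Omega(\epsilon^{-2}sn\log n)$, Theorem 3 |
| Blackboard | $\tilde O(n+s)$ | $O(\epsilon^{-2}n\log^2n+s\log n)$, Theorem 2 | $\Omega(\epsilon^{-2}n\log n\log s+s)$, Theorem 4 |

*Table 1: Bits needed for a $(1+\epsilon)$-spectral sparsifier under duplication. The lower bounds are stated for $s\ge2$ and $\sqrt{\log n/n}\le\epsilon\le1/2000$.*

The message passing bounds are tight in $n$, $s$ and $\epsilon$ simultaneously. The average cost per site is, up to a constant, that of writing down one sparsifier. The blackboard bounds are tight for $n^{\Omega(1)}\le s\le\epsilon^{-2}n\log n$.

In [Zhu23] the costs with and without duplication agree up to the hidden factors. We show that they separate as $\epsilon$ decreases: duplication raises the message passing cost by a factor $\Omega(\min\{\epsilon^{-2},s/\log n\})$.

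**Related Work.** Chen, Sun, Woodruff and Zhang [CSWZ16] treated disjoint edge sets and gave the lower bounds $\Omega(ns)$ and $\Omega(n+s)$. Mendoza-Granada and Villagra [MV20] combined local sparsifiers of overlapping graphs, with an error depending on the overlap. Esfandiari et al. [EKM+24] built composable subspace embeddings that count a repeated row once. Specialized to graphs, their method gives $\tilde O(sn/\epsilon^2)$ bits of message passing with no distributional assumption.

Carlson et al. [CKST19] proved that storing a sparsifier takes $\Omega(\epsilon^{-2}n\log n)$ bits when $\epsilon=\omega(n^{-1/4})$. Woodruff and Zhang [WZ14] proved that one distinct-elements count takes $\Omega(s/\epsilon^2)$ bits of message passing, for a universe of size at least $\epsilon^{-2}$. Our lower bounds concern $n$ such counts that must all be correct. They build on the correlation-testing inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19], which in turn uses [LCV17], and on information-theoretic bounds for set disjointness [BJKS04, BEO+13, BO15]. Other borrowed ideas are credited where they are used.

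## 2 Definitions and Notations

Let $G(V,E,W)$ have $n$ vertices and integer weights in $[1,w]$, where $w\le n^{O(1)}$ is known. Site $S_i$ holds $E_i$, and $E=\bigcup_{i=1}^sE_i$. All copies of an edge have the same weight, and the edge counts once in $G$. A coordinator with no input produces the output.

In the *message passing* model, the coordinator chooses which site to address next, and each site sees only its own channel. In the *blackboard* model, all messages are public and determine who writes next. Messages are self-delimiting. The *cost* of a protocol is its expected number of bits on the worst input.

Random coins are public. By Newman's argument [New91], our algorithms can instead use $O(\log(ns))$ random bits announced by the coordinator. This leaves their bounds unchanged when $s\le2^n$.

For $e=\{u,v\}$, put $b_e=\mathbf 1_u-\mathbf 1_v$ and $L_e=W(e)b_eb_e^T$. For an edge set $F$, put $L_F=\sum_{e\in F}L_e$. A *$(1+\epsilon)$-spectral sparsifier* of $G$ is a reweighted subgraph $H$ with $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$.

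If $A\succeq0$ has $b_e$ in its range, the *leverage score* $\tau_e(A)=\operatorname{tr}(A^+L_e)$ is the least $t$ with $L_e\preceq tA$. It can only decrease when $A$ grows. Write $\tau_e(F)=\tau_e(L_F)$. Then $1/(nw)\le\tau_e(F)\le1$ for $e\in F$, and $\sum_{e\in F}\tau_e(F)\le n$.

**Fact 1** [BSS12]. *For $\eta\in(0,1)$, every weighted graph has a $(1+\eta)$-spectral sparsifier with $O(n/\eta^2)$ edges.*

If the weights lie in $[n^{-a},n^a]$ and $\eta\ge n^{-a}$ for a constant $a$, such a sparsifier can be sent in $O(\eta^{-2}n\log n)$ bits. Take a $(1+\eta/2)$-sparsifier, whose weights are at most $2n^{a+1}$, and round them down to multiples of $n^{-2a-2}$. Each edge satisfies $b_eb_e^T\preceq n^aL$, where $L$ is the original Laplacian, so rounding loses at most $\eta L/2$. All transmitted sparsifiers are encoded this way.

**Lemma 1.** *Let $A_1,A_2,\dots$ be finitely many fixed positive semidefinite $n\times n$ matrices with $\sum_jA_j\preceq A$. Let $\xi_j\in\{0,1\}$ have conditional mean $p_j>0$ given the past. Suppose that, for each $j$, always either $p_j=1$ or $A_j\preceq Rp_jA$. Then for $\eta\in(0,1]$,*
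$$-\eta A\preceq\sum_j(\xi_j/p_j-1)A_j\preceq\eta A$$
*except with probability $2n\exp(-\eta^2/(3R))$.*

*Proof.* Conjugate by $(A^+)^{1/2}$. The summands become martingale differences of norm at most $R$, and their conditional second moments sum to at most $RI$. The matrix Freedman inequality [Tro11] bounds the failure probability by $2n\exp\big(-\frac{\eta^2/2}{R+R\eta/3}\big)$. ∎

Mutual information $I$ and relative entropy $D$ are measured in nats.

## 3 Distributed Graph Sparsification and Clustering

This section describes the two algorithms. Their proofs are in Appendix A. Throughout, $\eta=\epsilon/8$ and $C$ is a sufficiently large constant.

**Challenges.** Sampling by leverage scores with a shared hash function selects $\Theta(\epsilon^{-2}n\log n)$ edges. Naming them at every site already exceeds our message passing budget by a factor $\log n$. Fact 1 avoids this factor, but it does not treat the copies of an edge consistently. Moreover, the leverage scores are unknown at the start, and the usual ways of learning them repeat the sampling logarithmically many times.

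**Proposed Method for Message Passing.** We remove duplicates before applying Fact 1, and we do so without naming the sampled edges. The sites are visited one at a time. A Bloom filter [Blo70], with $O(1)$ bits per sample, records what earlier sites have seen.

The filter rejects some new samples by mistake. The probability of this is known exactly and can be offset by reweighting, as in martingale estimators for distinct counting [Coh14, Tin14]. So that a single mistake cannot erase an important edge, we split each edge into many tokens. Sampling probabilities are computed against the part of the graph seen so far, as in online row sampling [CMP16].

When the filter fills up, it is rebuilt by revisiting all earlier sites. We visit the sites in random order, so that the rebuilds need only $O(s)$ visits in expectation. This last argument resembles the analysis of uniform row sampling in [CLM+15].

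Let $\kappa=\lceil C\eta^{-2}\ln n\rceil$. The *tokens* of an edge $e$ are the pairs $(e,t)$ with $t\in[\kappa]$. The filter is a bit array $B$ of length $300\kappa n$. A *hash pair* $(h,g)$ assigns to every token independent uniform values $h(e,t)\in[0,1]$ and $g(e,t)\in[300\kappa n]$.

A site $S_j$ that receives a graph $\hat H$ computes
$$\sigma_e=3\tau_e(L_{\hat H}+L_{E_j})\qquad(e\in E_j).$$
To *mark* $B$, it sets $B[g(e,t)]=1$ for each of its tokens with $h(e,t)\le6\sigma_e$.

> **Algorithm 1: sparsification by message passing**
>
> 1. Number the sites in uniformly random order. Set $H=\emptyset$ and $B=0$, and draw a hash pair.
> 2. For $i=1,\dots,s$:
>    - (a) The coordinator sends $S_i$ the array $B$ and a $(1+1/4)$-sparsifier $\hat H$ of $H$.
>    - (b) Let $\beta$ be the fraction of zeros in $B$, and let $p_e=\min\{1,\sigma_e\}$. Site $S_i$ *accepts* each of its tokens with $h(e,t)\le p_e$ and $B[g(e,t)]=0$. It forms a graph $\hat G_i$ in which each accepted token contributes weight $W(e)/(\kappa\beta p_e)$ to $e$.
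>    - (c) Site $S_i$ then marks $B$. It returns $B$ and a $(1+\eta)$-sparsifier of $\hat G_i$, which the coordinator adds to $H$.
>    - (d) If more than half of $B$ is ones, *rebuild*. Clear $B$, draw a fresh hash pair, and recompute $\hat H$. Each of $S_1,\dots,S_i$ in turn receives $(\hat H,B)$, marks $B$, and returns it.
> 3. Output a $(1+\eta)$-sparsifier of $H$ given by Fact 1.

The coordinator's messages include the index of the current hash pair. The algorithm aborts if a rebuilt array is more than half full, if more than $n$ rebuilds are requested, or if a message would exceed a suitable constant times $\kappa n$ bits.

**Theorem 1.** *For every $\epsilon\in(0,1)$ and constant $c\ge1$, there is a message passing protocol of cost $O(\epsilon^{-2}sn\log n)$ that, under arbitrary duplication, outputs a $(1+\epsilon)$-spectral sparsifier with $O(n/\epsilon^2)$ edges with probability at least $1-n^{-c}$.*

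By Markov's inequality, the same bound can be made to hold on every run, with success probability $0.99$.

**Proposed Method for the Blackboard.** As in [KLM+14, CSWZ16], we approximate $L_G+\lambda I$ for geometrically decreasing $\lambda$. Fresh samples for each $\lambda$ would cost an extra factor $\log n$. We therefore use one hash function for the whole sequence and post each edge at most once.

This makes the sampling probabilities depend on the hash values to which they are applied. To handle the dependence, we average eight consecutive sampling rates. The average lies between two sums of samples whose rates are fixed in advance.

Let $\kappa_0=\lceil C\ln n\rceil$, $\lambda_t=2nw\,2^{-t}$ and $t^*=\lceil\log_2(2n^3w)\rceil$. Give every vertex pair independent public uniform values $h(e),h'(e)\in[0,1]$. For $j\in\mathbb Z$, define
$$Z_{e,j}=\frac{\mathbf 1[h(e)\le2^j]}{\min\{1,2^j\}}.$$

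> **Algorithm 2: sparsification on a blackboard**
>
> 1. Set $\tilde A_0=\lambda_0I$.
> 2. For $t=1,\dots,t^*$, let $\tilde j_e=\lceil\log_2(\kappa_0\tau_e(\tilde A_{t-1}))\rceil$. The sites in turn post, with weights, their edges that satisfy $h(e)\le2^{\tilde j_e+7}$ and are not yet on the board. Everyone can then compute
> $$\tilde A_t=\lambda_tI+\frac18\sum_{e\in E}\sum_{d=0}^7Z_{e,\tilde j_e+d}L_e.$$
> 3. Let $p_e=\min\{1,4\kappa_0\eta^{-2}\tau_e(\tilde A_{t^*})\}$. The sites in turn post their unposted edges with $h'(e)\le p_e$.
> 4. Give weight $W(e)/p_e$ to each edge with $h'(e)\le p_e$. Output a $(1+\eta)$-sparsifier of this graph given by Fact 1.

**Theorem 2.** *For every $\epsilon\in(0,1)$ and constant $c\ge1$, there is a blackboard protocol using $O(\epsilon^{-2}n\log^2n+s\log n)$ bits that, under arbitrary duplication, outputs a $(1+\epsilon)$-spectral sparsifier with $O(n/\epsilon^2)$ edges with probability at least $1-n^{-c}$.*

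**Clustering in the Sparsifier.** Let $P_1,\dots,P_k$ be a partition of $V$ that minimizes the largest conductance of a part. Let $\Upsilon$ be the $(k+1)$-st smallest eigenvalue of the normalized Laplacian divided by this minimum. If $\Upsilon=\Omega(k^3)$, then spectral clustering on a $(1+1/3)$-sparsifier finds parts $P'_1,\dots,P'_k$ with
$$\operatorname{vol}(P'_i\,\triangle\,P_i)=O(k^3\Upsilon^{-1}\operatorname{vol}(P_i)),$$
where vol denotes total weighted degree. See [CSWZ16] and the proof of Theorem 4 in [Zhu23]. Taking $\epsilon=1/3$ above gives the following.

**Corollary 1.** *Under arbitrary duplication, this clustering guarantee is achieved at cost $O(sn\log n)$ by message passing and $O(n\log^2n+s\log n)$ on a blackboard.*

## 4 Communication Lower Bounds

In the *degree problem*, the graph is unweighted. With probability at least $2/3$, the coordinator must estimate all degrees simultaneously within a factor $1\pm\epsilon$. A spectral or cut sparsifier provides such estimates. Put
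$$N=\min\{n^2,\epsilon^{-2}n\log n\}.$$
We take $n$ large and $\epsilon\le1/2000$. Decreasing $\epsilon$ only makes the problem harder, so it suffices to treat $\epsilon\ge\sqrt{2\ln n/n}$. Let $\rho=200\epsilon\le1/10$.

**The Hard Instances.** Take disjoint vertex sets $V_1,V_2$ of size $k=\lfloor n/2\rfloor$. Call the pairs $e\in V_1\times V_2$ *coordinates*, and let $C_v=\{v\}\times V_2$. A site's input has one bit per coordinate, indicating whether it holds that edge.

There are $r$ *leaf* sites, with inputs $X_1,\dots,X_r$. The inputs of the remaining sites are part of a variable $Y$. Draw $\theta\in\{0,1\}^{V_1}$ uniformly. Given $\theta$, the coordinates are independent, and both of our distributions satisfy the following for $e\in C_v$.

- The law of $Y_e$ does not depend on $\theta$.
- Given $Y_e$, the bits $X_{1e},\dots,X_{re}$ are independent, and their laws depend on $\theta$ only through $\theta_v$.
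- The probability that $e\in E$ changes by at least $\rho/40$ when $\theta_v$ changes.

Consider a deterministic protocol with transcript $\Pi$. Let $R_i(\pi)$ be the set of inputs of leaf $i$ consistent with its messages in $\pi$, and let $\phi_{\theta,i}(y,\pi)=\Pr_\theta[X_i\in R_i(\pi)\mid Y=y]$. When $\theta_v=1$, write $\theta-v$ for $\theta$ with that bit set to zero, and define
$$D_{i,v}=\mathbb E\Big[\ln\frac{\phi_{\theta,i}(Y,\Pi)}{\phi_{\theta-v,i}(Y,\Pi)}\;\Big|\;\theta\Big].$$

This quantity has a two-party meaning. Let Alice be leaf $i$ and let Bob be everyone else, with view $(Y,X_{-i},\Pi)$. Then $D_{i,v}$ is the relative entropy between Bob's view under $\theta$ and his view in the *hybrid* experiment, where $X_i$ alone is drawn according to $\theta-v$.

**Lemma 2.** *A protocol of cost $C^*$ for the degree problem yields a deterministic protocol with at most $100C^*$ bits for which*
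$$\mathbb E_\theta\sum_{v:\theta_v=1}\sum_{i=1}^rD_{i,v}=\Omega(n\log n).$$

*Proof.* Truncate the protocol at $100C^*$ bits. By Hoeffding's inequality, with probability $1-o(1)$ every degree in $V_1$ is within $\epsilon k$ of its mean given $\theta$. The two possible means differ by at least $5\epsilon k$, and a correct estimate is within $\epsilon k$ of the degree. We can therefore fix the coins so that some function $\hat\theta(\Pi)$ equals $\theta$ with probability at least $1/2$.

Choose $(\theta,v)$ uniformly among the $k2^{k-1}$ pairs with $\theta_v=1$. Let $a$ and $b$ be the averages of $\Pr_\theta[\hat\theta=\theta]$ and $\Pr_{\theta-v}[\hat\theta=\theta]$. The law of $\theta$ now has density $2|\theta|/k$ with respect to the uniform law, so $a\ge1/2-k^{-1/2}\ge1/3$. For a fixed value of $\theta-v$, the events counted in $b$ are disjoint, so $b\le2^k/(k2^{k-1})=2/k$.

Let $P_\theta$ be the law of $(Y,\Pi)$. By data processing and convexity, the average of $D(P_\theta\|P_{\theta-v})$ is at least $a\ln(1/b)-\ln2=\Omega(\log k)$. Finally, $P_\theta(y,\pi)$ equals $\prod_i\phi_{\theta,i}(y,\pi)$ times a factor independent of $\theta$. Hence $D(P_\theta\|P_{\theta-v})=\sum_iD_{i,v}$. ∎

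**A Two-Party Inequality.** For distributions $K_0,K_1$ of a transcript, define
$$T_p(K_0,K_1)=p^2(1-p)^2\sum_\pi\frac{(K_1(\pi)-K_0(\pi))^2}{pK_1(\pi)+(1-p)K_0(\pi)}.$$
If $\xi\sim\mathrm{Ber}(p)$ and $\Pi\sim K_\xi$, this equals $\operatorname{Var}\mathbb E[\xi\mid\Pi]$. It is jointly convex in $(K_0,K_1)$.

Fix $0<q\le1/2$, and put $q_0=(1+\rho)q$ and $q_1=(1-\rho)q$. Let $P$ be the law of a pair of bits $(M,X)$ with $M$ uniform and $X\sim\mathrm{Ber}(q_M)$. Let $Q$ be the product of its marginals, so that $X\sim\mathrm{Ber}(q)$ under $Q$. For four transcript laws $K=(K_{mx})_{m,x\in\{0,1\}}$, put
$$\Gamma(K)=q\,T_{1/2}(K_{01},K_{11})+T_{q_1}(K_{10},K_{11}).$$

The next lemma adapts the inequality of [HLPS19] to a biased bit. Its dependence on $q$ is what produces the factors $s$ and $\log s$. The proof is in Appendix B.1.

**Lemma 3.** *Bob holds $(M_e)_{e\in J}$ and Alice holds $(X_e)_{e\in J}$. They run a private-coin protocol with transcript $\Pi$. The relative entropy between Bob's view (input, coins and transcript) under $P^J$ and under $Q^J$ is at most*
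$$76\rho^2\sum_{e\in J}\mathbb E\,\Gamma(K^e).$$
*Here $K^e_{mx}$ is the law of $\Pi$ given $(M_e,X_e)=(m,x)$ and all other pairs, and the expectation draws the other pairs from $P$.*

Since $K^e$ conditions on every other pair, this sum need not be bounded by the length of the protocol. We therefore mix the informative coordinates with decoys, whose bits are never conditioned on. The transcript law given the bits at $e$ does not depend on whether $e$ is a decoy. So $\Gamma(K^e)$ can be charged to information revealed about decoys, and that information is bounded by the communication.

**Message Passing Model.**

**Theorem 3.** *For $s\ge2$ and $\epsilon\le1/2000$, the degree problem has cost $\Omega(sN)$ in the message passing with duplication model.*

*Proof.* Let $r=s-1$ and $q=1/(2r)$. The non-leaf site holds a uniform string $Y=M$. For $e\in C_v$, define a joint law of $(t_{ie},M_e,X_{ie})$ by choosing a *type* $t_{ie}$ uniformly from the table.

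| Type | Law of $(M_e,X_{ie})$ |
|---|---|
| 0 | $P$ if $\theta_v=1$, and $Q$ if $\theta_v=0$ |
| 1 | $M_e$ uniform, $X_{ie}=0$ |
| 2 | $M_e=1$, $X_{ie}$ uniform |
| 3 | $M_e=X_{ie}=0$ |

The marginal of $M_e$ is uniform. Given $M_e$, draw the pairs $(t_{ie},X_{ie})$ independently over $i$ from the conditional law. Then
$$\Pr[e\notin E]=\frac12\Big(1-\frac{1+\rho\theta_v}{8r}\Big)^r.$$
The two values differ by at least $\frac\rho{16}(1-\frac{1.1}8)\ge\rho/40$, so Lemma 2 applies. With a constant-factor overhead and $O(s)$ extra bits, we may assume that the coordinator tells each site when their conversation ends. The transcript $\Pi_i$ on the channel of leaf $i$ is then that of a two-party protocol, and is prefix-free.

Fix $\theta$ and $i$. Let $\Sigma$ consist of all types of leaf $i$ and the values $(M_e,X_{ie})$ at its type-0 coordinates. Let $\Sigma_{-e}$ omit coordinate $e$. Let $K^e_{mx}$ be the law of $\Pi_i$ given $\Sigma_{-e}$ and $(M_e,X_{ie})=(m,x)$. Conditioning also on $t_{ie}$ does not change this law.

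Suppose $\theta_v=1$, and let $J$ be the set of type-0 coordinates in $C_v$. Condition on all of $\Sigma$ except the values on $J$. This information has the same law in the real and hybrid experiments, so conditioning on it can only increase the average relative entropy. Outside $J$, the bits $M_e$ and $X_{ie}$ are now independent, and Bob and Alice can sample them privately. Bob samples the other leaves from $M$. Lemma 3 gives
$$D_{i,v}\le76\rho^2\sum_{e\in C_v}\mathbb E\,\Gamma(K^e).\tag{1}$$

Write $\Delta(K,K')=\|\sqrt K-\sqrt{K'}\|_2$. The definition of $T_p$ gives $T_p\le2p\Delta^2$ for $p\le1/2$, and $T_{1/2}\ge\Delta^2/8$. By Pinsker's inequality, a uniform bit $\xi$ with $\Pi\sim K_\xi$ therefore has $I(\xi;\Pi)\ge\Delta(K_0,K_1)^2/4$.

Given $\Sigma_{-e}$, the laws $K=K^e$ come from a private-coin protocol, so $K_{mx}(\pi)=f_\pi(m)g_\pi(x)$ for some nonnegative functions $f_\pi,g_\pi$. This gives the cut-and-paste identity $\Delta(K_{01},K_{10})=\Delta(K_{00},K_{11})$ of [BJKS04]. Put $\alpha=\Delta(K_{00},K_{10})$ and $\beta=\Delta(K_{10},K_{11})$. Two triangle inequalities give $\Delta(K_{01},K_{11})\le\alpha+2\beta$, and hence
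$$\Gamma(K)\le q(\alpha+2\beta)^2+2q\beta^2\le10q(\alpha^2+\beta^2).$$

Types 1 and 2 each have probability $1/4$, independently of $\Sigma_{-e}$. Thus
$$\mathbb E(\alpha^2+\beta^2)\le16\,I(M_e,X_{ie};\Pi_i\mid\Sigma).$$
The pairs $(M_e,X_{ie})$ are independent given $\Sigma$. These informations therefore sum over $e$ to at most the entropy of $\Pi_i$, which is at most $\mathbb E|\Pi_i|$.

Summing (1) over $v$ and $i$ and applying Lemma 2, we get $n\log n=O(\rho^2q(C^*+s))$. Hence $C^*=\Omega(\epsilon^{-2}sn\log n)$. ∎

**Blackboard Model.** Let $r=\lfloor s/2\rfloor\ge16$, and choose $q$ with $(1-q)^r=1/2$. Then $1/2\le rq\le\ln2$. At one coordinate, write $z=(y,x)\in\{0,1\}^r\times\{0,1\}^r$ for the bits of $r$ non-leaf sites and the $r$ leaves. A leftover site holds nothing.

In each of the following laws, the $y_j$ are independent $\mathrm{Ber}(q)$ bits, so $M=\bigvee_jy_j$ is uniform. Given $y$, the $x_i$ are independent, with law
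$$\mathrm{Ber}(q_M)\text{ under }\mu,\qquad\mathrm{Ber}(q)\text{ under }\bar\mu,\qquad\mathrm{Ber}(4q)\text{ under }\delta.$$

**Lemma 4.** *Consider a private-coin blackboard protocol in which $2r$ sites each hold one bit of $z$. Let $K^i_{mx}$ be its transcript law under $\mu$ conditioned on $M=m$ and $x_i=x$. Let $I_\delta$ be $I(z;\Pi)$ under $\delta$. Then $\sum_i\Gamma(K^i)=O(I_\delta/\log r)$.*

The proof is in Appendix B.2.

**Theorem 4.** *For $s\ge2$ and $\epsilon\le1/2000$, the degree problem has cost $\Omega(N\log s+s)$ in the blackboard with duplication model.*

*Proof.* On the empty input, each site must write with probability at least $1/3$. Otherwise, giving it one edge would change the output law by less than $1/3$ in total variation, although the correct outputs are disjoint. This proves $\Omega(s)$. Message passing simulates a blackboard with overhead $O(s)$, so Theorem 3 covers $s<32$.

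For $s\ge32$, label each coordinate *signal* or *decoy* by a fair coin. Draw $z_e$ from $\delta$ at a decoy. At a signal coordinate in $C_v$, draw it from $\mu$ if $\theta_v=1$ and from $\bar\mu$ otherwise. Let $Y$ consist of the labels and the bits $y$. Changing $\theta_v$ changes $\Pr[e\notin E]$ by
$$\tfrac14\big((1-q)^r-(1-q_0)^r\big)\ge\tfrac14\rho rq(1-1.1rq)\ge\rho/40,$$
so Lemma 2 applies.

Fix $\theta$, and let $\Sigma$ consist of all labels and all $z_e$ at signal coordinates. Given $\Sigma_{-e}$, each site can privately sample its bits at the other decoys, since $\delta$ is a product law. This defines a private-coin protocol on input $z_e$. Let $K^{e,i}$ and $I^e_\delta$ be the quantities of Lemma 4 for that protocol.

Suppose $\theta_v=1$. Condition on the labels and on the signal coordinates outside $C_v$, which have the same law in the real and hybrid experiments. Apply Lemma 3 to the signal coordinates in $C_v$, with Alice sampling her decoy bits and Bob sampling all remaining bits. By convexity of $\Gamma$, we may then condition on all of $\Sigma_{-e}$ in the term for $e$. With Lemma 4, this gives
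$$\sum_iD_{i,v}\le76\rho^2\sum_{e\in C_v}\mathbb E\sum_i\Gamma(K^{e,i})=O\Big(\frac{\rho^2}{\log s}\Big)\sum_{e\in C_v}\mathbb E\,I^e_\delta.$$

We have $\mathbb E\,I^e_\delta=2I(z_e;\Pi\mid\Sigma)$, and the $z_e$ are independent given $\Sigma$. So these terms sum over all $e$ to $O(C^*)$. Lemma 2 now yields $C^*=\Omega(\epsilon^{-2}n\log n\log s)$. ∎

**Discussions.**

1. For unweighted graphs, each site can also send its adjacency matrix. The message passing complexity of sparsification is therefore $\Theta(s\min\{n^2,\epsilon^{-2}n\log n\})$ for every $\epsilon\le1/2000$ and $s\ge2$.
2. Without duplication, a standard protocol costs $O(sn\log n+\epsilon^{-2}n\log^2n)$. The sites send constant-accuracy sparsifiers, and the coordinator returns a constant-accuracy sparsifier of their sum. The sites then sample by the resulting leverage scores, as in Lemma 1. For $\sqrt{\log n/n}\le\epsilon\le1/2000$, duplication thus costs a factor $\Omega(\min\{\epsilon^{-2},s/\log n\})$.
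3. For a small constant $\epsilon$ and $s=\sqrt n$, the blackboard complexity is $\Theta(n\log^2n)$, although the output takes only $O(n\log n)$ bits to write.

## 5 Conclusions and Future Work

We have determined, up to constant factors, the message passing cost of spectral sparsification under arbitrary duplication. We have done the same for the blackboard when $n^{\Omega(1)}\le s\le\epsilon^{-2}n\log n$. For other $s$, the blackboard bounds in Table 1 differ by a factor $O(\log n)$, and this gap remains open. Our lower bounds do not cover constants $\epsilon>1/2000$. Finally, Algorithm 1 visits the sites sequentially, and we do not know whether its cost can be attained in a constant number of rounds.

## Appendix A: Distributed Graph Sparsification

### A.1 Proof of Theorem 1

If $\epsilon<n^{-1/2}$, the sites can afford to send all their edges. Otherwise, run Algorithm 1. Fix the order of the sites for now, and put
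$$U_i=E_1\cup\dots\cup E_i,\qquad F_i=E_i\setminus U_{i-1},\qquad\ell_i=\sum_{e\in F_i}\tau_e(U_i).$$
Call step $i$ *accurate* if
$$(1-\eta)L_{U_i}\preceq\sum_{j\le i}L_{\hat G_j}\preceq(1+\eta)L_{U_i}.$$
We analyze the run stopped at an abort, or immediately after line (b) of the first inaccurate step.

*Scores and message lengths.* A graph $\hat H$ computed after an accurate step $i$ satisfies $\frac12L_{U_i}\preceq L_{\hat H}\preceq2L_{U_i}$, because $\eta\le1/8$. Whenever a site computes scores during step $i$, including in a rebuild, the matrix it uses therefore lies between $\frac12L_{U_i}$ and $3L_{U_i}$. Hence
$$\tau_e(U_i)\le\sigma_e\le6\tau_e(U_i).\tag{2}$$

Since $\beta\ge1/2$ in line (b), the nonzero weights of $\hat G_i$ lie in $[1/\kappa,2nw^2]$. The weights of $H$ are multiples of a fixed inverse polynomial, and accuracy bounds them by a polynomial. By the encoding after Fact 1, each message has $O(\kappa n)$ bits. So the stopped run never aborts because of a long message.

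*Duplicates are rejected.* We claim that after step $i$, every token of $U_i$ with $h(e,t)\le6\tau_e(U_i)$ has $B[g(e,t)]=1$. For tokens of $E_i$, and for all tokens after a rebuild, this follows from (2) and the marking rule. For the others, it follows by induction, since $\tau_e(U_i)\le\tau_e(U_{i-1})$.

Now let $e\in E_i\cap U_{i-1}$. A token of $e$ with $h(e,t)\le p_e$ has $h(e,t)\le6\tau_e(U_{i-1})$ by (2). Its cell is already marked, so it is rejected. Thus step $i$ accepts only tokens of $F_i$.

*All steps are accurate.* Before step $i$, no site has evaluated the current hash pair on a token of $F_i$. Given all values evaluated earlier, these tokens are accepted independently, each with probability $\beta p_e\ge\tau_e(U_i)/2$.

Fix $i$, and apply Lemma 1 to the tokens of $U_i$ in order of first appearance, with matrices $L_e/\kappa$, with $A=L_{U_i}$ and with $R=2/\kappa$. Tokens not reached before the run stops are assigned probability 1. The hypothesis holds because $\tau_e(U_i)\le\tau_e(U_j)$ for $e\in F_j$ and $j\le i$. So step $i$ is the first inaccurate step with probability at most $2n\exp(-\eta^2\kappa/6)$.

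A step with $F_i=\emptyset$ cannot be the first inaccurate one. A union bound over the at most $n^2$ other steps gives failure probability at most $n^{-c}/2$ for large $C$.

*Rebuilds are far apart.* Consider a hash pair drawn in step $a$, with $a=0$ for the initial pair. Let $b\le s$ be the largest index with $\sum_{a<j\le b}\ell_j\le n$. By (2) and monotonicity, any token marked under this pair up to step $b$ satisfies
$$h(e,t)\le\begin{cases}36\,\tau_e(U_a)&\text{if }e\in U_a,\\36\,\tau_e(U_j)&\text{if }e\in F_j,\ a<j\le b.\end{cases}$$
These thresholds are determined before the pair is drawn. The number of tokens meeting them is a sum of independent indicators with mean at most $72\kappa n$. By Chernoff's bound, it exceeds $150\kappa n$ with probability at most $e^{-24\kappa n}$. At most $n+1$ pairs are drawn, so with probability at least $1-n^{-c}/2$ this happens for none of them.

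In that case, no rebuilt array is more than half full. Moreover, if $a_1<\dots<a_u$ are the steps that request a rebuild and $a_0=0$, then
$$\sum_{a_{x-1}<j\le a_x}\ell_j>n\qquad(1\le x\le u).\tag{3}$$
Since $\sum_j\ell_j\le|E|<n^2$, we get $u<n$.

Thus, with probability at least $1-n^{-c}$, there is no abort, all steps are accurate, and (3) holds. The output Laplacian then lies between $(1-\eta)^3L_G$ and $(1+\eta)^3L_G$, as required.

*Communication.* Inequality (3) implies $a_{x-1}\le\frac1n\sum_{a_{x-1}<j\le a_x}j\ell_j$. The number of visits made by rebuilds is therefore
$$\sum_{x=1}^ua_x\le s+\frac1n\sum_{j=1}^sj\ell_j.$$

Now use the random order, and condition on the set of the first $j$ sites. This fixes $U_j$. An edge lies in $F_j$ only if exactly one of these sites holds it and that site comes last, which has probability at most $1/j$. Hence $\mathbb E\,\ell_j\le n/j$, and the right side above has expectation at most $2s$.

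The exceptional runs have probability at most $1/n$ and make at most $(n+1)s$ visits. The expected total number of visits is thus $O(s)$, and each costs $O(\kappa n)=O(\epsilon^{-2}n\log n)$ bits. ∎

### A.2 Proof of Theorem 2

Let $A_t=L_G+\lambda_tI$ and $j_{t,e}=\lceil\log_2(\kappa_0\tau_e(A_t))\rceil$. These do not depend on $h$. Define
$$A_{t,d}=\lambda_tI+\sum_{e\in E}Z_{e,j_{t,e}+d}L_e.$$
For large $C$, the following two statements hold with probability at least $1-n^{-c}/2$.

- For all $t\le t^*$ and $-2\le d\le8$, we have $0.9A_t\preceq A_{t,d}\preceq1.1A_t$. This is Lemma 1 with $R=4/\kappa_0$.
- Only $O(\kappa_0n)$ edges have $h(e)\le2^9\kappa_0\tau_e(E)$. This is Chernoff's bound.

Assume both. We prove by induction that $\frac12A_t\preceq\tilde A_t\preceq2A_t$. It holds for $t=0$ because $L_G\preceq\lambda_0I$.

If it holds for $t-1$, then $\frac12A_t\preceq\tilde A_{t-1}\preceq4A_t$, so $j_{t,e}-2\le\tilde j_e\le j_{t,e}+1$. The window $[\tilde j_e,\tilde j_e+7]$ therefore contains $[j_{t,e}+1,j_{t,e}+5]$ and is contained in $[j_{t,e}-2,j_{t,e}+8]$. All summands are positive semidefinite, so
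$$\tfrac12A_t\preceq\tfrac18\sum_{d=1}^5A_{t,d}\preceq\tilde A_t\preceq\tfrac18\sum_{d=-2}^8A_{t,d}\preceq2A_t.$$
This completes the induction.

An edge posted in iteration $t$ has $h(e)\le2^{j_{t,e}+8}\le2^9\kappa_0\tau_e(E)$. Thus $O(n\log n)$ edges are posted over all iterations of line 2.

Every nonzero eigenvalue of $L_G$ is at least $n^{-2}\ge\lambda_{t^*}$. Indeed, a unit vector orthogonal to the kernel has two entries in one component that differ by at least $n^{-1/2}$. A path between them contributes at least $n^{-2}$ to the quadratic form. It follows that $\tau_e(E)/2\le\tau_e(A_{t^*})\le\tau_e(E)$, and so
$$\tau_e(E)\le4\tau_e(\tilde A_{t^*})\le8\tau_e(E).$$

The hash $h'$ is independent of $h$. Apply Lemma 1 with $R=\eta^2/\kappa_0$, together with Chernoff's bound. Except with probability $n^{-c}/2$, the graph sampled in lines 3 and 4 is a $(1+\eta)$-sparsifier with $O(\epsilon^{-2}n\log n)$ edges. The output is then a $(1+\epsilon)$-sparsifier.

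Each posted edge costs $O(\log n)$ bits, and each of the $O(\log n)$ passes needs $O(s)$ bits for the sites to end their turns. Aborting when the resulting budget is exceeded makes the bound hold on every run. ∎

## Appendix B: Communication Lower Bounds

### B.1 Proof of Lemma 3

Information quantities are taken under $P^J$. The first two steps follow the approach of [HLPS19, LCV17].

*Reduction to mutual information.* The likelihood ratio of Bob's view depends only on $(M,\Pi)$. So we must bound $D(P_{M\Pi}\|Q_{M\Pi})$. The chain rule gives
$$I(M;X)=D(P_{MX\Pi}\|Q_{MX\Pi})=D(P_{M\Pi}\|Q_{M\Pi})+\mathbb E\,D(P_{X|M\Pi}\|Q_{X|M\Pi}).$$
Independent inputs remain independent given a transcript, so $Q_{X|M\Pi}=Q_{X|\Pi}$. The last term is therefore at least $I(M;X\mid\Pi)$. Hence
$$D(P_{M\Pi}\|Q_{M\Pi})\le I(M;X)-I(M;X\mid\Pi)=I(M;\Pi)-I(M;\Pi\mid X).$$

*Reduction to one coordinate.* Order $J$, and let $O_e=(M_{<e},X_{>e})$. Since the pairs are independent,
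$$I(M_e;\Pi\mid M_{<e})\le I(M_e;\Pi\mid O_e),\qquad I(M_e;\Pi\mid M_{<e},X)\ge I(M_e;\Pi\mid X_e,O_e).$$
So our bound is at most
$$\sum_e\big[I(M_e;\Pi\mid O_e)-I(M_e;\Pi\mid X_e,O_e)\big].$$
Given $O_e$, Alice can sample $X_{<e}$ and Bob can sample $M_{>e}$ privately. This leaves a private-coin protocol on the single pair $(M_e,X_e)$. Its four transcript laws are averages of the laws $K^e_{mx}$, with weights independent of $(m,x)$. Since $\Gamma$ is convex, it suffices to prove, for one pair with transcript laws $K$, that
$$I(M;\Pi)-I(M;\Pi\mid X)\le76\rho^2\,\Gamma(K).\tag{4}$$

*One coordinate.* Let $u$ range over the nodes of the protocol tree, and let $U$ be the message sent at $u$. By the chain rule, the left side of (4) equals
$$\sum_{u\text{ of Alice}}\Pr[u]\,I(M;U\mid u)+\sum_{u\text{ of Bob}}\Pr[u]\,I(X;U\mid u).$$
Nodes at which either bit is determined contribute zero. At any other node, the law of $(M,X)$ is proportional to $P(m,x)f_u(m)g_u(x)$ with positive factors. It thus has the same odds ratio as $P$, namely
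$$\omega=\frac{q_0(1-q_1)}{q_1(1-q_0)},\qquad1\le\omega\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\le1+5\rho.$$

Consider a node of Alice. Put $a=\Pr[M=1\mid u]$ and $p_m=\Pr[X=1\mid u,M=m]$, and let $k_x$ be the law of $U$ when $X=x$. The odds ratio gives $p_0\ge p_1$ and $1-p_0\ge(1-p_1)/\omega$. Consequently,
$$p_0-p_1=(\omega-1)p_1(1-p_0)\le(\omega-1)p_1(1-p_1),$$
and the law $\bar k$ of $U$ at $u$ satisfies $\bar k\ge(p_1k_1+(1-p_1)k_0)/\omega$. Bounding relative entropy by $\chi^2$-divergence, we obtain
$$I(M;U\mid u)\le a(1-a)(p_0-p_1)^2\sum_U\frac{(k_1(U)-k_0(U))^2}{\bar k(U)}\le\omega(\omega-1)^2\,a\,T_{p_1}(k_0,k_1).$$

Here $\omega(\omega-1)^2\le38\rho^2$ and $a\Pr[u]=\Pr[M=1]\Pr[u\mid M=1]$. Conditioned on $M=1$, the posterior mean of $X$ is a martingale along the protocol, and $T_{p_1}(k_0,k_1)$ is the variance of its increment at $u$. Martingale increments are orthogonal, so Alice's nodes contribute at most
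$$38\rho^2\Pr[M=1]\,T_{q_1}(K_{10},K_{11}).$$

The odds ratio is symmetric in the two bits. The same argument therefore bounds the contribution of Bob's nodes by
$$38\rho^2\Pr[X=1]\,T_{(1-\rho)/2}(K_{01},K_{11})\le76\rho^2q\,T_{1/2}(K_{01},K_{11}).$$
Adding the two contributions proves (4). ∎

### B.2 Proof of Lemma 4

Write $I_\nu$ for $I(z;\Pi)$ when $z\sim\nu$, and put $\gamma=2/\ln(1+r/2)$.

*Rare bits.* We use a form of the refined Pinsker inequality [OW05]. For $0<p\le1/r$ and $a\in[0,1]$, Taylor's formula gives
$$D(\mathrm{Ber}(a)\|\mathrm{Ber}(p))\ge(a-p)^2\int_0^1\frac{1-t}{p+t}\,dt\ge\frac{(a-p)^2}2\ln\Big(1+\frac1{2p}\Big)\ge\frac{(a-p)^2}\gamma.$$
Hence every bit $\xi$ of mean at most $1/r$ satisfies
$$\operatorname{Var}\mathbb E[\xi\mid\Pi]\le\gamma\,I(\xi;\Pi).\tag{5}$$
Each of $q,q_0,q_1$ is at most $1/r$.

*The second term of $\Gamma$.* Let $\mu^+$ be $\mu$ conditioned on $M=1$. Under $\mu^+$, the $x_i$ are independent $\mathrm{Ber}(q_1)$ bits. By (5),
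$$\sum_iT_{q_1}(K^i_{10},K^i_{11})\le\gamma\sum_iI(x_i;\Pi)\le\gamma I_{\mu^+}.\tag{6}$$

*The first term of $\Gamma$.* Let $\mu^i$ be the law obtained by drawing from $\mu$ and then overwriting $x_i$ by 1. Work under $\mu^i$. The bit $M$ is still uniform, so
$$\Phi_i:=T_{1/2}(K^i_{01},K^i_{11})=\operatorname{Var}\mathbb E[M\mid\Pi].$$

Suppose the site holding bit $\xi$ writes at node $u$. Given $u$ and $\xi$, its message is independent of $z$. So the change in the posterior mean of $M$ is the change in the posterior mean of $\xi$ multiplied by
$$\mathbb E[M\mid u,\xi=1]-\mathbb E[M\mid u,\xi=0]\in[-1,1].$$
If $\xi$ is already determined at $u$, both changes are zero. Orthogonality of martingale increments now gives
$$\Phi_i\le\sum_j\operatorname{Var}\mathbb E[y_j\mid\Pi]+\sum_{j\ne i}\operatorname{Var}\mathbb E[x_j\mid\Pi].$$

The first sum is at most $\gamma I_{\mu^i}$, by (5) and independence of the $y_j$. For the second, write $x_j=q_M+(x_j-q_M)$, where $q_M=q_0-2\rho qM$. Jensen's inequality and (5), applied conditionally on $M$, give
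$$\operatorname{Var}\mathbb E[x_j\mid\Pi]\le8\rho^2q^2\Phi_i+2\gamma I(x_j;\Pi\mid M).$$
The $x_j$ are independent given $M$, and $M$ is a function of $z$, so these informations sum to at most $I_{\mu^i}$. Since $8\rho^2q^2r\le1/2$, we get $\Phi_i\le\Phi_i/2+3\gamma I_{\mu^i}$. That is,
$$\Phi_i\le6\gamma I_{\mu^i}.\tag{7}$$

*Comparison with the decoy law.* Let $|x|=\sum_ix_i$. Since $4q\le1/2$, we have $(1-4q)^{-r}\le e^{8qr}\le2^8$, and hence $\mu(z)\le2^{8-|x|}\delta(z)$. Also $\mu^+\le2\mu$, and $q\mu^i(z)=(q/q_M)x_i\mu(z)\le2x_i\mu(z)$. Therefore, pointwise,
$$\mu^++q\sum_i\mu^i\le2(1+|x|)\mu\le2^9\delta.$$

Let $K_z$ be the transcript law on input $z$, and let $K_\delta$ be its average under $\delta$. Every law $\nu$ satisfies $I_\nu\le\mathbb E_{z\sim\nu}D(K_z\|K_\delta)$, with equality for $\nu=\delta$. It follows that
$$I_{\mu^+}+q\sum_iI_{\mu^i}\le2^9I_\delta.$$
Together with (6) and (7), this gives $\sum_i\Gamma(K^i)\le6\cdot2^9\,\gamma I_\delta=O(I_\delta/\log r)$. ∎
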